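# Uniqueness of the stationary law suffices for perfect simulation of non-explosive neuronal networks with a bounded Kalikow decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Backward Forward algorithm of Phi, Muzy and Reynaud-Bouret draws the exact stationary spike train of a neuron in an infinite network. It is guaranteed to end under a sparsity condition, which makes a branching process of ancestors subcritical. We give a new algorithm for which uniqueness of the stationary law replaces sparsity. It applies to every Kalikow decomposition with bounded rates and bounded neighborhoods, and it consults the network only by drawing neighborhoods and evaluating local rates. For a discrete local statistic, it returns each value with the smallest probability that this value has under a stationary law. It therefore ends almost surely if and only if all stationary laws give the statistic the same distribution. Under a non-explosion assumption, which sparsity implies, it yields exact spike times in every finite window if and only if the stationary law is unique. No contraction, monotonicity or mixing is required. The guarantee is almost sure termination, and we show that no algorithm of this generality can guarantee a finite expected cost.

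## 1 Introduction

The activity of a neuronal network is commonly described by a multivariate point process. Each neuron emits spikes at a rate, its conditional intensity, that depends on the earlier spikes of the network. Thinning algorithms [20] simulate such a process forward in time. They must follow all the neurons and start from a given past.

For a very large or infinite network, one would rather simulate a few neurons in the stationary regime and consult the others only on demand. A Kalikow decomposition [14] makes this possible, by writing the intensity as a mixture of rules that each read a bounded neighborhood. One explores the neighborhoods backward, then takes the decisions forward. This method was developed for chains with long memory in [6], for interacting point processes in [7], and for neuronal models in [10, 12].

Phi, Muzy and Reynaud-Bouret [22] turned it into a continuous-time algorithm that can be run on a computer. Suppose that all local rates are at most $M$, and that neuron $j$ picks the neighborhood $v$, of total length $l(v)$, with probability $\lambda_j(v)$. Their main result [22, Proposition 1] is that the backward exploration ends almost surely if

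$$\sup_j\sum_v\lambda_j(v)\,l(v)\,M<1. \tag{1.1}$$

Phi, Löcherbach and Reynaud-Bouret [21] allow more general decompositions and neuron-dependent bounds. Gonçalves and Mauffret [11] treat networks with resets. Both works again rely on a subcritical branching process of ancestors.

For discrete systems, other hypotheses are known to allow exact sampling. Uniqueness suffices in monotone models [4, 9]. Without monotonicity, there are results under quantitative assumptions such as exponential ergodicity [3], strong spatial mixing [1] and coupling independence [16], each with further restrictions on the model. Two other results are close in spirit to ours. An unknown irreducible Markov chain on a given finite set can be sampled exactly from simulated transitions [2]. The unique invariant measure of a computable dynamical system on a compact space is computable [8]. Neither covers our setting, where the network is infinite, the local rates are merely measurable functions of real spike times, and the laws $\lambda_j$ are known only through samples.

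In this paper, perfect simulation means drawing a sample with exactly the required law, after an almost surely finite number of operations. For decompositions with bounded rates and bounded neighborhoods, we construct an algorithm which

- samples a discrete local statistic, such as a vector of spike counts, and ends almost surely exactly when the stationary distribution of this statistic is unique (Theorem 1);
- samples the spike times themselves when the stationary law is unique and the network is non-explosive, two properties that follow from (1.1) (Theorem 2);
- works for a network whose stationary law is not mixing, where the algorithm of [22] fails for every choice of decomposition (Proposition 2).

The stopping rule is a many-valued form of the reverse-time martingale method of Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts [15], which builds on Nacu and Peres [19]. That method needs suitable random lower bounds. Our contribution is to build such bounds from a Kalikow decomposition and to identify their limit. Their monotonicity is analogous to the monotone bias of sample average approximation [17], and the limit is found by Krylov–Bogolyubov averaging. The resulting algorithm is finite but expensive, and the algorithm of [22] remains preferable when (1.1) is known to hold.

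Section 2 defines the stationary processes, and Section 3 recalls the Kalikow decomposition. Section 4 contains the algorithm and the two theorems. Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Stationary point processes on a network

Let $\mathbf I$ be a countable set of neurons. A *box* is a set $J\times[a,b)$ with $J\subset\mathbf I$ finite. A set is *bounded* if it lies in a box. A *configuration* is a set $x\subset\mathbf I\times\mathbb R$ with finitely many points in each box. We write $x+t$ for the translate of a set in time, $\theta_tx=x-t$, and $x_{<t}$ for the part of $x$ strictly before time $t$.

A network is specified by measurable functions $\phi_j(x)\ge0$ that depend only on $x_{<0}$. A *stationary law* of the network is the law $\mu$ of a random configuration $X$ with three properties:

- it is invariant under every $\theta_t$;
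- almost surely, no two spikes are simultaneous;
- neuron $j$ has conditional intensity $\phi_j(\theta_tX)$.

The last property means that, for every measurable $H\geq0$,

$$\mathbb E\sum_{(j,t)\in X}H(j,t,X_{<t})=\mathbb E\sum_{j\in\mathbf I}\int H(j,t,X_{<t})\,\phi_j(\theta_tX)\,dt. \tag{2.1}$$

We denote the set of stationary laws by $\mathcal S$. Uniqueness always refers to this set. Non-stationary solutions of (2.1) may exist, and convergence to equilibrium is not assumed.

## 3 Kalikow decomposition

Let $\mathcal V$ be a countable family of bounded Borel subsets of $\mathbf I\times(-\infty,0)$, called *neighborhoods*. The empty set is allowed. Neighborhoods are also bounded in [21] and in all the examples of [22]. We assume throughout that the network has a *bounded Kalikow decomposition*:

$$\phi_j(x)=\sum_{v\in\mathcal V}\lambda_j(v)\,\phi_j^v(x),\qquad 0\le\phi_j^v\le M_j. \tag{3.1}$$

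Here $\lambda_j$ is a probability on $\mathcal V$, and $\phi_j^v$ is a measurable function of $x\cap v$. The constants $M_j\in(0,\infty)$ need not be bounded in $j$. Let $m$ be the measure on $\mathbf I\times\mathbb R$ equal to $M_j\,dt$ on neuron $j$. When $M_j\equiv M$, we have $m(v)=Ml(v)$.

A *candidate* is a quadruple $z=(j,t,v,u)$, made of a position $(j,t)$, a neighborhood $v$ and a number $u\in[0,1]$. It lies in a set if its position does. Translating it changes only $t$. The intensity of candidates and the acceptance test are

$$\rho(dz)=M_j\,dt\,\lambda_j(v)\,du,\qquad \alpha(z,x)=\mathbf 1\{uM_j<\phi_j^v(\theta_tx)\}.$$

The test reads only $x\cap(v+t)$. The next lemma is the classical Poisson embedding [5], with the neighborhood as an additional mark.

**Lemma 1.** *Let $\mu\in\mathcal S$. On some space with a filtration $(\mathcal G_t)$, there are an adapted $X$ of law $\mu$ and an adapted Poisson process $\Pi$ of intensity $\rho$ with the following properties. The part of $\Pi$ after $t$ is independent of $\mathcal G_t$, and $X$ is the set of positions of those $z\in\Pi$ for which $\alpha(z,X)=1$.*

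The *parents* of $z\in\Pi$ are the candidates of $\Pi$ that lie in $v+t$. The *clan* of a set $W$ consists of the candidates in $W$, their parents, the parents of these, and so on. The algorithm of [22] generates the clan and then applies the test in increasing order of time. It needs the whole clan to be finite. To obtain exact spike times, we need only the following property.

> **Non-explosion.** For every box $W=J\times[t_0,t_1)$, almost surely only finitely many members of the clan of $W$ have time at least $t_0$.

**Lemma 2.** *The network is non-explosive if, for some $\delta>0$,*

$$\sup_j\sum_v\lambda_j(v)\,m\big(v\cap(\mathbf I\times[-\delta,0))\big)<1. \tag{3.2}$$

Both lemmas are proved in Appendix A. Every finite network is non-explosive. By Lemma 2, so is every network whose neighborhoods all respect a positive synaptic delay. By dominated convergence, so is every translation-invariant decomposition on $\mathbb Z^d$ with $\sum_v\lambda_0(v)m(v)<\infty$, however large this sum is.

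If the clans of all boxes are almost surely finite, as under (1.1), then the network is non-explosive. In that case Lemma 1 also expresses $X$ as a fixed function of $\Pi$, so there is at most one stationary law.

## 4 Backward Forward algorithm with decoys

A *local statistic* is a measurable function $G$ of the configuration, with values in a countable set, that depends only on $x\cap D$ for some bounded set $D$. Examples are spike counts, or the spike times in a box rounded to a given precision.

At each stage the algorithm holds finitely many candidates in a box. It computes a worst-case probability for each value of $G$, by letting an adversary decide the candidates whose neighborhoods leave the box. With the candidates of [22] alone, this adversary may keep its influence forever. We weaken it in two ways. We hide the true candidates among many *decoys*, and we hide the position of the observation window in the box.

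**Parameters.** Choose a nonempty box $B_0=J_0\times[a,b)$ containing $D$, and finite sets $J_n\uparrow\mathbf I$. Put $K_0=1$ and $T_0=\{0\}$. For $n\ge1$, put

$$B_n=J_n\times[a,\,b+2^n-2^{-n}),\qquad K_n=n\lceil m(B_n)\rceil,$$

$$T_n=\{k2^{-n}:0\le k<4^n\},\qquad R_n=\{0,\ 2^{-n},\ 2^{n-1},\ 2^{-n}+2^{n-1}\}.$$

Each element of $T_n$ is uniquely the sum of an element of $T_{n-1}$ and an element of $R_n$. Also $B_{n-1}+r\subset B_n$ for $r\in R_n$, and hence $D+s\subset B_n$ for $s\in T_n$. For each value $c$ of $G$, let

$$f_{n,c}(x)=4^{-n}\sum_{s\in T_n}\mathbf 1\{G(\theta_sx)=c\}.$$

**The forward computation.** In a box $B$, the decisions allowed for a candidate $z=(j,t,v,u)$ are

$$\mathcal E_B(z,x)=\begin{cases}\{\alpha(z,x)\}&\text{if }v+t\subset B,\\ \{0,1\}&\text{otherwise.}\end{cases}$$

Let $\omega=\{z_1,\dots,z_N\}$ be candidates in $B$ with strictly increasing times. We go through them in this order. Each is true with probability $p$, and otherwise it is a decoy and is discarded. The adversary seeks to minimize the mean of $f$ evaluated at the final configuration. Its value is given by a recursion on a finite tree:

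$$F_N=f,\qquad F_{k-1}(x)=(1-p)F_k(x)+p\min_{e\in\mathcal E_B(z_k,x)}F_k(x^{k,e}). \tag{4.1}$$

Here $x$ ranges over the subsets of the first $k-1$ positions, $x^{k,0}=x$, and $x^{k,1}$ is $x$ with the position of $z_k$ added.

Let $\ell_n(c,\omega)$ be the number $F_0(\emptyset)$ obtained with $B=B_n$, $p=1/K_n$ and $f=f_{n,c}$. We also need an average of the values of the previous stage. Put $\ell_0^*=0$. For $n\geq1$, let $q=K_{n-1}/K_n$, let $\omega^r$ be the part of $\omega$ in $B_{n-1}+r$, and put

$$\ell_n^*(c,\omega)=\frac14\sum_{r\in R_n}\ \sum_{\omega'\subset\omega^r}q^{|\omega'|}(1-q)^{|\omega^r|-|\omega'|}\,\ell_{n-1}(c,\omega'-r). \tag{4.2}$$

Appendix B shows that $0\le\ell_n^*\le\ell_n$ and $\sum_c\ell_n(c,\omega)\le1$. Only the finitely many values $G(\theta_sx)$, with $s\in T_n$ and $x$ a set of positions of $\omega$, can have $\ell_n>0$.

---

**Algorithm 1.** Simulation of a local statistic $G$

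*Initialization*

1. Set $n=0$. Draw a Poisson process $\omega_0$ of intensity $\rho$ in $B_0$.

*Forward*

2. Compute $\ell_n(c,\omega_n)$ and $\ell_n^*(c,\omega_n)$ for all $c$.
3. Make one random choice, in which the option "stop and return $c$" has probability
$$\frac{\ell_n(c,\omega_n)-\ell_n^*(c,\omega_n)}{1-\sum_{c'}\ell_n^*(c',\omega_n)},$$
with $0/0=0$. With the remaining probability, continue.

*Backward*

4. Increase $n$ by one. Draw $r$ uniformly in $R_n$.
5. Draw a Poisson process of intensity $(K_n-K_{n-1}\mathbf 1_{B_{n-1}+r})\rho$ in $B_n$. Let $\omega_n$ be its union with $\omega_{n-1}+r$.
6. Go to Step 2.

---

Seen from the old candidates, Steps 4 and 5 extend the box by a length $r$ into the past, and also into the future and to new neurons. Every stage takes finitely many operations. As in [22], we assume that we can compute with real numbers, draw a neighborhood from $\lambda_j$, compare it with a box, and evaluate $\phi_j^v$ on a finite configuration. The numerical values $\lambda_j(v)$ are never used.

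Stage $0$ has no decoys and no shifts. If the clan of $D$ and its neighborhoods lie in $B_0$, the algorithm stops at this stage, with the answer that the algorithm of [22] gives from the same candidates.

**Theorem 1.** *Assume (3.1). Then $\mathcal S$ is nonempty. For every local statistic $G$ and every value $c$,*

$$\mathbb P(\text{Algorithm 1 ends and returns }c)=\min_{\mu\in\mathcal S}\mu(G=c). \tag{4.3}$$

*In particular, Algorithm 1 ends almost surely if and only if $G$ has the same law under all $\mu\in\mathcal S$. In that case its output has exactly this law.*

The proof is in Appendix B. Its idea is that every stationary law provides a strategy for the adversary, which gives one inequality. For the other, the decoys are so numerous that seeing all the candidates is asymptotically useless. The optimal strategies then converge, along a subsequence, to a stationary law.

Formula (4.3) is also optimal when several stationary laws coexist. A procedure that returns each $c$ with probability at most $\mu(G=c)$, for every $\mu\in\mathcal S$, cannot end with a larger probability than Algorithm 1.

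Spike times are not discrete, but they become so once the recent part of the clan is drawn.

---

**Algorithm 2.** Simulation of the spikes in a box $W=J\times[t_0,t_1)$

1. Run the backward exploration of [22], restricted to times at least $t_0$. This gives the set $C$ of members of the clan of $W$ with time at least $t_0$.
2. Define $G_C(x)$ as follows. Start from $x_{<t_0}$ and go through $C$ in increasing order of time. Add the position of each candidate that passes the test $\alpha$ for the current configuration. Keep the added points that lie in $W$.
3. Run Algorithm 1 for $G_C$, with fresh randomness, and return its output.

---

When $C$ is finite, $G_C$ is a local statistic with finitely many values. In Step 3 the boxes are chosen by any fixed measurable rule.

**Theorem 2.** *Assume (3.1) and non-explosion. Algorithm 2 ends almost surely for every box $W$ if and only if the network has a unique stationary law $\mu$. In that case its output has the law of $X\cap W$ under $\mu$.*

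The proof is in Appendix C. By the last paragraph of Section 3, Theorem 2 covers every decomposition (3.1) for which the algorithm of [22] ends almost surely on all boxes, whatever criterion is used to prove this.

Under uniqueness and non-explosion, the simulation can also be continued, as event scheduling requires. Suppose that $y$ was returned for $W$, and let $W'\supset W$ be a box with the same $t_0$. Extend the exploration from $C$ to the corresponding set $C'$. Then repeat Step 3 for $G_{C'}$ until the output agrees with $y$ on $W$. Since $G_{C'}\cap W=G_C$ and $\mu(G_C=y)>0$, this ends almost surely and gives an exact sample on $W'$ that extends $y$.

## 5 Illustration

The three propositions of this section are proved in Appendix D.

### Hawkes networks with arbitrary interaction strength

The model simulated in [22] is

$$\phi_i(x)=\nu_i+\sum_{j\in\mathbf I}w_{ij}\big(|x\cap v_j|\wedge M\big),\qquad v_j=\{j\}\times[-A,0),\quad w_{ij}\ge0. \tag{5.1}$$

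For the decomposition used there, (1.1) reads $AM\sup_i\sum_jw_{ij}<1$.

**Proposition 1.** *Suppose that $\inf_i\nu_i>0$ and $\sup_i(\nu_i+\sum_jw_{ij})<\infty$. For all $A,M>0$, the network (5.1) has a non-explosive bounded Kalikow decomposition and a unique stationary law. Algorithm 2 therefore simulates it perfectly.*

The algorithm of [22] does fail in part of this range. Take its example on $\mathbb Z^2$ with Gaussian weights, and let $A$ grow with the other parameters fixed. To $i\in\mathbb N^2$ associate the interval $[-(k+1)A/2,-kA/2)$, where $k=i_1+i_2$. Call $i$ open if, in this interval, neuron $i$ has a candidate that reads $i+(1,0)$ and a candidate that reads $i+(0,1)$. The parents of these two candidates include all candidates of those neurons in their associated intervals. Sites are open independently, with a probability that tends to one. For large $A$, oriented percolation therefore gives an infinite clan with positive probability.

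### A network that never forgets its phase

The model (5.1) is monotone, so it could also be simulated by squeezing it between two boundary conditions. The next network is out of reach of such methods.

Let $\mathbf I=\{0,1,2,\dots\}$, $\delta_k=2^{-3^k}$ and $L_k=\delta_k^{-2}$. Let $a_k(t)$ be the time elapsed since the last spike of neuron $k$ strictly before $t$. Give neuron $k$ the intensity $\psi_k(a_{k+1}(t))$, where

$$\psi_k(a)=\begin{cases}\mathbf 1\{a-\lfloor a\rfloor<\delta_k\}&\text{if }a\le L_{k+1},\\ \delta_k&\text{otherwise.}\end{cases} \tag{5.2}$$

This is a decomposition (3.1) with $M_k=1$ and the single neighborhood $\{k+1\}\times[-L_{k+1},0)$. It satisfies (3.2) with $\delta=1/2$.

**Proposition 2.** *The network (5.2) has a unique stationary law, and this law is not mixing in time.*

A measurable function of a time-homogeneous Poisson process that commutes with time shifts is mixing. Hence no decomposition of (5.2) has almost surely finite clans. More generally, no shift-equivariant coupling from the past driven by such noise can construct this network. Algorithm 2 nevertheless simulates it perfectly in every box.

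### The cost

By stage $n$, Algorithm 1 has drawn a Poisson number of neighborhoods, with mean $K_nm(B_n)$. A direct evaluation of (4.1) and (4.2) is exponential in this number. We prove no bound on the expected cost, and in general no such bound is possible.

**Proposition 3.** *There is a non-explosive network with a unique stationary law, for which the left side of (1.1) equals $1$, with the following property. Consider any algorithm that learns about a network only through queries on $\lambda_j$ and $\phi_j^v$ for individual neurons $j$. Suppose that it simulates perfectly every non-explosive network (3.1) with a unique stationary law. Then, to simulate a specified neuron of this network on $[0,1)$, it queries an infinite expected number of neurons.*

## 6 Conclusion

For non-explosive networks with a bounded Kalikow decomposition, perfect simulation is possible as soon as the stationary law is unique. Any uniqueness theorem for this class, even a non-constructive one, now yields an exact sampler. For discrete local statistics, non-explosion is unnecessary, and the probability of termination is known exactly. We do not know whether non-explosion can be removed for exact spike times. It also remains open whether the forward computation can be made practical for strongly coupled models of biological interest.

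## Appendix A. Link between the candidates and the Kalikow decomposition

**Proof of Lemma 1.** Let $X$ have law $\mu$. By (2.1), almost surely $\phi_j(\theta_tX)>0$ at each spike $(j,t)$. Given $X$, mark the spikes independently. The mark $(v,u)$ of $(j,t)$ has law $\lambda_j\otimes du$ conditioned on $\alpha(z,X)=1$. Take also an independent Poisson process $\Pi'$ of intensity $\rho$. Let $\Pi$ consist of the marked spikes and of those $z\in\Pi'$ with $\alpha(z,X)=0$.

Let $\mathcal G_t$ be generated by the marked spikes and by $\Pi'$ up to time $t$. The law of a mark depends only on its position and on the earlier spikes, so $X$ keeps its intensity in this filtration. The two parts of $\Pi$ thus have compensators $\alpha(z,X)\rho(dz)$ and $(1-\alpha(z,X))\rho(dz)$. Almost surely no two points of $\Pi$ are simultaneous.

We now use Watanabe's characterization [13, Theorem II.4.8]. A marked point process without simultaneous points, whose compensator is deterministic and continuous in time, is a Poisson process whose future is independent of the filtration. Since $\Pi$ has compensator $\rho$, the lemma follows. ∎

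**Proof of Lemma 2.** Let $\gamma<1$ be the left side of (3.2). Consider chains of successive parents in which each step goes back in time by at most $\delta$. By the Mecke formula, the expected number of such chains with $k$ steps that start in a box $B$ is at most $m(B)\gamma^k$. Hence almost surely no such chain is infinite.

A box contains finitely many candidates, and each candidate has finitely many parents. If infinitely many members of the clan had time at least $t_0$, König's lemma would give an infinite chain of parents with times at least $t_0$. Its steps would eventually be shorter than $\delta$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

### B.1 Plays

Fix $B$, $p$ and $\omega=\{z_1,\dots,z_N\}$ as in (4.1). For a random sequence $(\xi_k,e_k)_{k\le N}$ in $\{0,1\}^2$, let $x_k$ be the set of positions of the $z_l$ with $l\le k$ and $e_l=1$. The sequence is a *play* of $(B,p,\omega)$ if, for each $k$:

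- $\xi_k$ is Bernoulli with parameter $p$ and independent of $(\xi_l,e_l)_{l<k}$;
- $e_k=0$ if $\xi_k=0$, and $e_k\in\mathcal E_B(z_k,x_{k-1})$ if $\xi_k=1$.

The *outcome* of the play is $x_N$. By (4.1), every play satisfies

$$\mathbb E\big[F_k(x_k)\mid(\xi_l,e_l)_{l<k}\big]\ge F_{k-1}(x_{k-1}).$$

Equality holds for the *optimal play*, which always takes the smallest minimizer in (4.1). In that play, $e_k$ is a function of $\omega$ and $\xi_1,\dots,\xi_k$. Therefore

$$F_0(\emptyset)=\min_{\text{plays}}\mathbb E f(x_N). \tag{B.1}$$

In particular $\ell_n\geq 0$. Using one play for all $c$, and $\sum_cf_{n,c}=1$, gives $\sum_c\ell_n(c,\omega)\le1$.

**Lemma 3.** *We have $\ell_n^*(c,\omega)\le\ell_n(c,\omega)$.*

**Proof.** Let $n\ge1$, and let $x$ be the outcome of the optimal play for $\ell_n(c,\omega)$. Realize its Bernoulli variables as $\xi_k=\eta_k\xi'_k$. Here all factors are independent, $\eta_k$ has parameter $q=K_{n-1}/K_n$, and $\xi_k'$ has parameter $1/K_{n-1}$.

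Fix $r\in R_n$ and condition on $\eta=(\eta_k)$. Let $\omega'$ consist of the $z_k\in\omega^r$ with $\eta_k=1$. We claim that the pairs $(\xi_k',e_k)$ for $z_k\in\omega'$ form a play of $(B_{n-1}+r,\,1/K_{n-1},\,\omega')$, with outcome $x\cap(B_{n-1}+r)$.

The independence requirement holds because the earlier decisions are functions of $\eta$ and the earlier $\xi'_l$. Next consider $z_k\in\omega'$ with $\xi_k'=1$. If its shifted neighborhood lies in $B_{n-1}+r$, then it also lies in $B_n$, and both games force the same decision. Otherwise the smaller game allows both decisions. This proves the claim.

The number $f_{n-1,c}(\theta_rx)$ depends only on $x\cap(B_{n-1}+r)$. After translation by $-r$, (B.1) gives

$$\mathbb E[f_{n-1,c}(\theta_rx)\mid\eta]\ge\ell_{n-1}(c,\omega'-r).$$

Average over $\eta$ and $r$, and use $f_{n,c}=\frac14\sum_{r\in R_n}f_{n-1,c}\circ\theta_r$. ∎

### B.2 The law of the output

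Define $\omega_n$ for all $n$, by continuing Steps 4 and 5 even after the algorithm has stopped.

Suppose that $\omega_{n-1}$ is Poisson of intensity $K_{n-1}\rho$ in $B_{n-1}$. The measure $\rho$ is invariant under time translations. So, for each value of $r$, the process $\omega_n$ is Poisson of intensity $K_n\rho$ in $B_n$. In particular, $r$ is independent of $\omega_n$. Moreover, given $(r,\omega_n)$, the set $\omega_{n-1}+r$ is obtained by keeping each point of $\omega_n^r$ independently with probability $q$. By induction this holds for all $n\geq1$, and (4.2) says that

$$\mathbb E[\ell_{n-1}(c,\omega_{n-1})\mid\omega_n]=\ell_n^*(c,\omega_n). \tag{B.2}$$

Let $O_n(c)$ be the event that $c$ is returned at some stage at most $n$. We claim that

$$\mathbb P(O_n(c)\mid\omega_n)=\ell_n(c,\omega_n). \tag{B.3}$$

For $n=0$ this is Step 3. Assume it for $n-1$. The backward steps use fresh randomness, so $O_{n-1}(c)$ and $\omega_n$ are conditionally independent given $\omega_{n-1}$. By (B.2),

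$$\mathbb P(O_{n-1}(c)\mid\omega_n)=\ell_n^*(c,\omega_n).$$

Given $\omega_n$, stage $n$ is therefore reached with probability $1-\sum_{c'}\ell_n^*(c',\omega_n)$. By Step 3, the value $c$ is returned at exactly this stage with probability $\ell_n(c,\omega_n)-\ell_n^*(c,\omega_n)$. This remains true when the denominator vanishes, since then $\ell_n=\ell_n^*$. This proves (B.3).

Consequently, the left side of (4.3) is the increasing limit

$$\pi(c)=\lim_n\mathbb E\,\ell_n(c,\omega_n).$$

### B.3 Every stationary law gives a play

We show that $\pi(c)\le\mu(G=c)$ for every $\mu\in\mathcal S$.

Take $(X,\Pi,(\mathcal G_t))$ from Lemma 1. Let $\omega$ be the union of the part of $\Pi$ in $B_n$ and an independent Poisson process of intensity $(K_n-1)\rho$ in $B_n$. Add the history of the latter process to the filtration. Then $\omega$ has the law of $\omega_n$. List its points in time order. Put $\xi_k=\mathbf 1\{z_k\in\Pi\}$ and $e_k=\xi_k\alpha(z_k,X)$.

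The labelled process $(z_k,\xi_k)$ is Poisson with respect to the filtration. Its labels are independent Bernoulli variables of parameter $1/K_n$, independent of the unlabelled points. Let $\tau$ be the time of $z_{k-1}$, taken to be the left end of $B_n$ if $k=1$ and the right end if there are fewer than $k-1$ points. Apply the strong Markov property at $\tau$. Given $\mathcal G_\tau$ and all the unlabelled points after $\tau$, the label $\xi_k$ is still Bernoulli with parameter $1/K_n$. The variables $(z_l,\xi_l,e_l)_{l<k}$ are $\mathcal G_\tau$-measurable.

It follows that, given $\omega$, the sequence $(\xi_k,e_k)$ is a play of $(B_n,1/K_n,\omega)$ with outcome $X\cap B_n$. By (B.1) and stationarity,

$$\mathbb E\,\ell_n(c,\omega_n)\le\mathbb Ef_{n,c}(X)=\mu(G=c).$$

### B.4 The optimal plays give a stationary law

Fix $c$. We construct $\mu\in\mathcal S$ with $\mu(G=c)=\pi(c)$.

Given $\omega_n$, run the optimal play for $\ell_n(c,\omega_n)$, and call its outcome $X_n$. Let $\Xi_n$ be the set of candidates with $\xi_k=1$. Then $\Xi_n$ and $\omega_n\setminus\Xi_n$ are independent Poisson processes in $B_n$, of intensities $\rho$ and $(K_n-1)\rho$. The outcome $X_n$ is a set of positions of $\Xi_n$. Let $\sigma_n$ be uniform on $T_n$ and independent of the rest, and put $Y_n=\theta_{\sigma_n}X_n$. Then

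$$\mathbb P(G(Y_n)=c)=\mathbb E\,\ell_n(c,\omega_n)\longrightarrow\pi(c). \tag{B.4}$$

**Step 1: compactness.** For a box $B$, let $Q_B$ be the law of a Poisson process of intensity $m$ in $B$. Given $\sigma_n$, the set $Y_n\cap B$ is a subset of a Poisson process of intensity at most $m$. A union bound over the subsets of this process gives, for every measurable $\Gamma$,

$$\mathbb P(Y_n\cap B\in\Gamma)\le\sum_{k\ge0}\frac1{k!}\int_{B^k}\mathbf 1_\Gamma(\{y_1,\dots,y_k\})\,dm^{\otimes k}=e^{m(B)}Q_B(\Gamma).$$

So the densities of the $Y_n\cap B$ are bounded in $L^\infty(Q_B)$. Since $L^1(Q_B)$ is separable, they have weak-$*$ convergent subsequences. A diagonal extraction over boxes exhausting $\mathbf I\times\mathbb R$ gives consistent limit laws. By Kolmogorov's theorem there is a random configuration $Y$ such that, along one subsequence,

$$\mathbb E\,h(Y_n\cap B)\longrightarrow\mathbb E\,h(Y\cap B)\qquad\text{for all boxes }B\text{ and all }h\in L^1(Q_B). \tag{B.5}$$

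No continuity of $h$ is needed here. The law of $Y\cap B$ is absolutely continuous with respect to $Q_B$, so $Y$ has no simultaneous points. By (B.4), $\mathbb P(G(Y)=c)=\pi(c)$.

**Step 2: stationarity.** For a dyadic rational $s$, the total variation distance between the laws of $\sigma_n$ and $\sigma_n+s$ tends to zero. By (B.5), $\theta_sY$ has the law of $Y$. This extends to all real $s$, because $s\mapsto\theta_sx$ is continuous for the vague topology.

**Step 3: the intensity.** Fix a box $B$ and a measurable function $H(j,t,x)\in[0,1]$. Assume that $H$ vanishes for $(j,t)\notin B$ and depends on $x$ only through $x_{<t}\cap B$. For a box $B'\supset B$, put

$$\kappa=\rho\{z\text{ in }B:\ v+t\not\subset B'\},\qquad g(z,x)=H(j,t,x)\,\alpha(z,x)\,\mathbf 1\{v+t\subset B'\},$$

$$\Delta(x)=\sum_{(j,t)\in x}H(j,t,x)-\int g(z,x)\,\rho(dz).$$

The function $\Delta$ depends only on $x\cap B'$ and belongs to $L^1(Q_{B'})$. We claim that, for $n\geq1$,

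$$|\mathbb E\,\Delta(\theta_sX_n)|\le\kappa+\frac{2(1+m(B))}{\sqrt n}\qquad\text{whenever }B'+s\subset B_n. \tag{B.6}$$

To prove this, translate the whole game by $-s$. Write $X$, $\Xi$ and $\omega$ for the translates of $X_n$, $\Xi_n$ and $\omega_n$, and put $K=K_n$.

A candidate of $\Xi$ with $v+t\subset B'$ is accepted exactly when $\alpha(z,X)=1$. The expected number of other candidates of $\Xi$ in $B$ is $\kappa$. Thus

$$0\le\mathbb E\sum_{(j,t)\in X}H(j,t,X)-\mathbb E\sum_{z\in\Xi}g(z,X)\le\kappa. \tag{B.7}$$

Given $\omega$, the number $g(z_k,X)$ is a function of $\xi_1,\dots,\xi_{k-1}$, so it is independent of $\xi_k$. Hence

$$\mathbb E\sum_{z\in\Xi}g(z,X)=\frac1K\,\mathbb E\sum_{z\in\omega}g(z,X). \tag{B.8}$$

For a configuration $x$, define

$$Z(x)=\sum_{z\in\omega\setminus\Xi}g(z,x)-(K-1)\int g(z,x)\,\rho(dz).$$

Then

$$\frac1K\sum_{z\in\omega}g(z,X)-\int g(z,X)\,d\rho=\frac1K\Big(Z(X)+\sum_{z\in\Xi}g(z,X)-\int g(z,X)\,d\rho\Big). \tag{B.9}$$

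On the right, the sum and the integral both have expectation in $[0,m(B)]$.

It remains to bound $Z(X)$, although $X$ depends on the decoys. Let $\beta=n^{-1/2}$. For a fixed $x$, the exponential formula for Poisson processes and the inequality $e^y-1-y\le y^2$ on $[-1,1]$ give

$$\mathbb E\,e^{\pm\beta Z(x)}\le e^{K\beta^2m(B)}.$$

Now $X$ is one of the $2^{|\Xi|}$ sets of positions of $\Xi$. The process $\Xi$ is independent of $\omega\setminus\Xi$, and $\mathbb E\,2^{|\Xi|}=e^{m(B_n)}$. Summing over these sets and using Jensen's inequality, we get

$$e^{\beta\mathbb E|Z(X)|}\le\mathbb E\,e^{\beta|Z(X)|}\le2\,e^{m(B_n)+K\beta^2m(B)}.$$

Since $K\ge n\max(1,m(B_n))$, it follows that

$$\frac{\mathbb E|Z(X)|}{K}\le\frac{\log2+m(B_n)}{\beta K}+\beta\,m(B)\le\frac{2+m(B)}{\sqrt n}.$$

Together with (B.7)–(B.9), this proves (B.6).

The proportion of $s\in T_n$ with $B'+s\subset B_n$ tends to one. For every other $s$ we have $|\mathbb E\Delta(\theta_sX_n)|\le m(B)$. By (B.5), therefore, $|\mathbb E\Delta(Y)|\le\kappa$. By (3.1), we also have

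$$0\le\sum_j\int H(j,t,Y)\,\phi_j(\theta_tY)\,dt-\int g(z,Y)\,\rho(dz)\le\kappa.$$

So the two sides of (2.1), written for $Y$ and $H$, differ by at most $2\kappa$. Neighborhoods are bounded and $m(B)<\infty$, so $\kappa\to0$ as $B'\uparrow\mathbf I\times\mathbb R$. Thus (2.1) holds for these functions $H$.

Both sides of (2.1) are integrals of $H$ against measures that are finite when $(j,t)$ is restricted to a box. Since $B$ is arbitrary, the monotone class theorem extends the identity to every measurable $H\ge0$.

The law of $Y$ therefore belongs to $\mathcal S$ and gives $\{G=c\}$ probability $\pi(c)$. With Section B.3, this proves that $\mathcal S\neq\emptyset$ and that (4.3) holds. Finally, $\sum_c\min_\mu\mu(G=c)=1$ if and only if all the laws of $G$ coincide. ∎

## Appendix C. Proof of Theorem 2

By non-explosion, Step 1 ends almost surely. Let $\mu\in\mathcal S$, and build $C$ from the process $\Pi$ of Lemma 1. Every parent of a member of $C$ either belongs to $C$ or has time less than $t_0$. Induction over $C$ in time order gives $X\cap W=G_C(X)$.

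The set $C$ depends only on the part of $\Pi$ from $t_0$ on, so it is independent of $X_{<t_0}$. Hence, for every measurable $\Gamma$,

$$\mu(X\cap W\in\Gamma)=\mathbb E\sum_{y\in\Gamma}\mu(G_C=y).$$

The sum runs over the finitely many values of $G_C$ in $\Gamma$. On the other hand, Theorem 1, applied conditionally on $C$, gives

$$\mathbb P(\text{Algorithm 2 ends with output in }\Gamma)=\mathbb E\sum_{y\in\Gamma}\min_{\mu'\in\mathcal S}\mu'(G_C=y)\le\mu(X\cap W\in\Gamma).$$

If $\mathcal S=\{\mu\}$, equality holds. The algorithm then ends almost surely and its output has the required law.

Conversely, suppose that the algorithm ends almost surely for every $W$. The law of its output is a probability dominated by the law of $X\cap W$ under any $\mu\in\mathcal S$, so it equals that law. All the elements of $\mathcal S$ then agree on every box, and hence coincide. ∎

## Appendix D. Proofs of the propositions

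### Proof of Proposition 1

Put $M_i=\nu_i+M\sum_jw_{ij}$ and

$$\lambda_i(\emptyset)=\frac{\nu_i}{M_i},\qquad\phi_i^\emptyset=M_i,\qquad\lambda_i(v_j)=\frac{Mw_{ij}}{M_i},\qquad\phi_i^{v_j}(x)=M_i\,\frac{|x\cap v_j|\wedge M}{M}.$$

This is a decomposition (3.1). It satisfies (3.2) for $\delta<1/\sup_iM_i$, and $\varepsilon=\inf_i\lambda_i(\emptyset)$ is positive. Existence follows from Theorem 1, so it remains to prove uniqueness.

A set function is *submodular* if the gain from adding an element does not increase when the set grows. We use the following theorem of Mossel and Roch [18, Theorem 1].

> On a finite set, give each element $z$ an independent uniform threshold and a nondecreasing submodular function $f_z$ with values in $[0,1]$ and $f_z(\emptyset)=0$. Start from an active set $S$, and repeatedly activate each $z$ for which $f_z$ of the active set reaches its threshold. Then the probability that a given element is eventually active is a nondecreasing submodular function of $S$.

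The functions $\phi_i^{v_j}/M_i$ satisfy these hypotheses, since they are concave nondecreasing functions of a count and vanish at zero.

Take $(X,\Pi)$ from Lemma 1. Call a candidate a *seed* if its neighborhood is empty. Seeds are almost surely accepted. Give each seed on neuron $i$ a spare neighborhood, drawn from $\lambda_i(\cdot\mid v\ne\emptyset)$. If $\lambda_i(\emptyset)=1$, give it no parents and the activation function $0$.

Condition on the positions and on the true or spare neighborhoods, without revealing which are spare. These data define a graph of parents. The candidates are now seeds independently, each with probability at least $\varepsilon$, and the marks $u$ are independent and uniform.

Fix a candidate $o$ and an integer $n\geq1$. Let $\Lambda_k$ be the finite set of its ancestors at graph distance $k$. For $S\subset\Lambda_0\cup\dots\cup\Lambda_n$, accept the elements of $S$, reject those of $\Lambda_n\setminus S$, and test the others in time order. Let $g(S)$ be the probability, over the marks $u$, that $o$ is accepted. By the theorem above, $g$ is nondecreasing and submodular.

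Now let $S$ be the random set of seeds in $\Lambda_0\cup\dots\cup\Lambda_n$. By monotonicity, the status of $o$ in $X$ lies between its statuses computed from $S$ and from $S\cup\Lambda_n$. These two statuses differ with probability

$$d_n=\mathbb E[g(S\cup\Lambda_n)-g(S)].$$

Once all of $\Lambda_k$ is accepted, more distant ancestors do not affect $o$. So $g(S\cup\Lambda_n)\le g(S\cup\Lambda_k\cup\Lambda_n)=g(S\cup\Lambda_k)$ for $1\le k\le n$. Summing over $k$ and using submodularity, we obtain

$$nd_n\le\sum_z\mathbb E\big[g(S\cup\{z\})-g(S\setminus\{z\})\big]\le\frac1\varepsilon\,\mathbb E\sum_{z\in S}\big[g(S)-g(S\setminus\{z\})\big]\le\frac1\varepsilon.$$

The second inequality uses the independence of the seeds. The third holds because, by submodularity, the last sum is at most $g(S)-g(\emptyset)$.

Hence $d_n\to0$. Thus $X$ is almost surely a function of $\Pi$ and the spare neighborhoods, and this function does not depend on $\mu$. ∎

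### Proof of Proposition 2

Let $\mu\in\mathcal S$, realized as in Lemma 1. All constants below are independent of $\mu$ and $k$.

*Two estimates.* We have $\delta_ka\le\int_0^a\psi_k\le\delta_k(a+1)$ for all $a\geq0$. Take an interval of length $L$ that contains $N$ spikes of neuron $k+1$, and cut it at these spikes. The integrated intensity of neuron $k$ over it then lies between $\delta_k(L-1)$ and $\delta_k(L+1+N)$.

All intensities are at most $1$. Taking $L=1$ shows that the mean firing rate of neuron $k$ is at most $3\delta_k$. Next apply (2.1) with $H$ the indicator that $j=k$, that $t\in[0,L)$ and that neuron $k$ has no spike in $[0,t)$. The left side is at most $1$, so $\delta_k(L-1)\,\mathbb P(a_k(0)>L)\le1$ by stationarity. In particular the ages are almost surely finite, and

$$\mathbb P(a_k(0)>L_k)\le2\delta_k.$$

Let $E_k$ be the event that neuron $k+1$ has no spike in $[-3L_k,L_k]$ and that $a_{k+1}(L_k)\le L_{k+1}$. Since $\delta_{k+1}=\delta_k^3$,

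$$\mathbb P(E_k^c)\le12L_k\delta_{k+1}+2\delta_{k+1}\le14\delta_k.$$

*Uniqueness.* Let $U_k$ be the fractional part of $a_{k+1}(-3L_k)$. It is independent of the candidates after time $-3L_k$. On $E_k$, the intensity of neuron $k$ throughout $[-3L_k,L_k]$ is the indicator that the fractional part of $U_k+t$ is less than $\delta_k$.

For $s\in[0,1]$, we have $a_{k+1}(-3L_k+s)=a_{k+1}(-3L_k)+s$ except with probability at most $3\delta_{k+1}$. By stationarity, the laws of $U_k$ and $U_k+s$ modulo $1$ are within $3\delta_{k+1}$ in total variation. Averaging over $s$, the law of $U_k$ is within $3\delta_{k+1}$ of the uniform law.

Neuron $i$ reads only neuron $i+1$, over a length $L_{i+1}$, and $L_1+\dots+L_k\le2L_k$. So on $E_k$, the spikes in $\{0,\dots,k\}\times[-L_k,L_k)$ are a fixed function of $U_k$ and the candidates after $-3L_k$. The restrictions of any two stationary laws to this box are therefore within $O(\delta_k)$ in total variation. Letting $k\to\infty$ proves uniqueness. Existence follows from Theorem 1.

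*Absence of mixing.* Put $\zeta_k=\exp(2\pi\mathrm i\,a_k(0))$. On $E_k\cap\{a_k(0)\le L_k\}$, consider the last spike of neuron $k$ before time $0$. The intensity is positive at that spike, so the fractional part of $a_{k+1}(0)-a_k(0)$ is less than $\delta_k$. Thus $|\zeta_{k+1}-\zeta_k|\le2\pi\delta_k$.

By the Borel–Cantelli lemma, these events almost surely hold for all large $k$. Hence $\zeta_k$ converges almost surely to a variable $\zeta$ of modulus one. For each fixed $t$, we also have $a_k(t)=a_k(0)+t$ for all large $k$. Therefore $\zeta\circ\theta_t=e^{2\pi\mathrm it}\zeta$ almost surely. It follows that $\mathbb E\zeta=0$, while $|\mathbb E[(\zeta\circ\theta_t)\bar\zeta]|=1$ for all $t$. So $\mu$ is not mixing. ∎

### Proof of Proposition 3

Arrange the neurons in layers $k\ge0$, with $3^k$ neurons in layer $k$, and take $M_j\equiv1$. A neuron of layer $k$ picks a uniform neuron $j$ of layer $k+1$. It uses $v=\{j\}\times[-1,0)$ and $\phi^v(x)=\mathbf 1\{x\cap v\ne\emptyset\}$. The left side of (1.1) equals $1$.

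Clans are dominated by a critical Poisson branching process, so they are almost surely finite. The network is thus non-explosive, and its unique stationary law is the empty configuration.

Let $W$ be the neuron of layer $0$ on $[0,1)$, and let $Z_k$ be the number of members of its clan in layer $k$. Then $Z_0$ is Poisson with mean $1$. Given the members in layer $k$ and their neighborhoods, $Z_{k+1}$ is Poisson. Its mean is at most $Z_k$, and at least $Z_k$ minus the number of pairs that picked the same neuron. By induction,

$$\mathbb EZ_k\le1,\qquad\mathbb E[Z_k(Z_k-1)]\le k+1,\qquad\mathbb EZ_{k+1}\ge\mathbb EZ_k-\frac{k+1}{2\cdot3^{k+1}}.$$

Hence $\mathbb EZ_k\ge5/8$, and the Cauchy–Schwarz inequality gives

$$\mathbb P(Z_k>0)\ge\frac{(\mathbb EZ_k)^2}{\mathbb EZ_k^2}\ge\frac1{4(k+2)}.$$

Now modify layer $k$ only, by setting $\phi^v\equiv1$ there. The clans are unchanged, so the modified network is also non-explosive with a unique stationary law. It has a spike in $W$ exactly when $Z_k>0$.

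We finish with the usual indistinguishability argument (see for instance [16]). Run the algorithm on both networks with the same randomness. The two runs agree unless layer $k$ is queried. On the original network, layer $k$ is therefore queried with probability at least $1/(4(k+2))$. The sum over $k$ diverges. ∎
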